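# THE COLLAPSE OF THE DUALITY BETWEEN DIRECT AND INVERSE STOCHASTIC DOMINANCE BEYOND THE SECOND DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Second degree stochastic dominance has a direct form and an equivalent inverse form, and spectral measures of risk respect both. We determine what the two forms imply jointly at arbitrary real degrees greater than two. Among integrable outcomes bounded from below, every outcome with a higher worst case and at least the same mean can be reached by finitely many direct and inverse improvements. On finitely supported outcomes, such chains generate exactly the intersection of the mean order and the leximin order. Without finite support they have cycles, and the two forms can rank one pair in opposite ways. Consequently, the only coherent measures of risk on bounded outcomes that respect both forms are mixtures of the mean and the worst case. For closed preferences over distributions on a compact interval, we prove a collapse to the mean for any two cones of utility and dual utility functions that satisfy a uniform differentiability condition.

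**Key words:** *stochastic dominance, inverse dominance, risk measures, dual utility, prudence, leximin, duality*

**Mathematics Subject Classification:** *90C15, 60E15, 91B06, 91G70*

## 1 Introduction

Two theories of choice underlie most models of risk-averse optimization. Expected utility transforms the values of an outcome and is linear in its distribution function. Yaari's dual utility [20] transforms probabilities and is linear in its quantile function. Requiring agreement within a class of decision makers produces two hierarchies of stochastic dominance relations: the direct one [8] and the inverse one [11].

The hierarchies meet at the second degree. Dentcheva and Ruszczyński [5] used this to connect dominance constraints with coherent measures of risk. Under a constraint qualification, they obtained a spectral measure of risk as the Lagrange multiplier of the constraint. Conversely, they associated a dominance constraint with a mean-risk problem. They state the direct problem for every integer degree, but develop the duality only for degree two.

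Higher degrees express the idea that risk matters more among bad outcomes. In the direct form these are the low values, and in the inverse form they are the low ranks. The third degree conditions are known as prudence and dual prudence [6], or as the two kinds of transfer sensitivity of inequality indices [16, 21]. They look like mild versions of one principle, so it is natural to seek measures of risk that respect both.

The hierarchies are known to differ beyond degree two [11, 19]. The closest results on their interaction assume a functional form. Under regularity conditions, a dual utility consistent with direct dominance of degree three is the mean [3, 6, 9]. Wang and Wu [18] removed those conditions and treated all rank dependent utilities; only mixtures of an expected utility and a worst case utility survive. Nontrivial rank dependent utilities do respect the smaller class of transfers that are favorable in both senses at once [4].

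Our purpose is to settle the question without assuming a functional form. For all real degrees $r,s>2$, we study finite chains in which each step is a direct improvement of degree $r$ or an inverse improvement of degree $s$. For integrable outcomes bounded from below, Theorem 4.4 gives the following results.

- If $X$ has a higher worst case than $Y$, a chain leads from $Y$ to $X$ exactly when $\mathbb E X\ge \mathbb E Y$.
- For finitely supported outcomes, the chains generate the intersection of the mean order and the leximin order.
- Outcomes with the same mean, the same worst case, and lower tails of the same power type can be improved into each other. The uniform distribution on $[0,2]$ and the standard exponential distribution are such a pair.

No continuity or completeness of preferences is involved. Theorem 5.1 then identifies all translation equivariant functionals on bounded outcomes that respect both forms. Theorem 6.3 shows that, for closed preferences over distributions on $[0,1]$, the collapse occurs for any two uniformly differentiable cones of test functions. It needs neither monotonicity nor risk aversion. Our results assume both attitudes, so they do not contain the theorem of [18], which assumes one attitude and a functional form.

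The constructions rest on an observation of Segal and Spivak [15]: a small spread has a second order cost in smooth expected utility, but a first order cost in dual utility. We create a spread at the first price and remove it at the second. Doing this at all scales simultaneously eliminates the need for any initial advantage.

Throughout, $(\Omega,\mathcal F,P)$ is nonatomic, and $\mathcal L$ is the set of integrable random variables that are essentially bounded from below. We write $\underline X=\operatorname{ess\,inf}X$, and $q_X$ for the left-continuous quantile function of $X$. Outcomes are identified with their quantile functions when convenient.

## 2 Measures of Risk

A functional $\rho:\mathcal L_\infty(\Omega,\mathcal F,P)\to\mathbb R$ is *translation equivariant* if $\rho(X+a)=\rho(X)-a$ for all $a\in\mathbb R$. It is a *coherent measure of risk* [2] if it is also convex, positively homogeneous and nonincreasing. It is *consistent* with a relation $\succeq$ if $X\succeq Y$ implies $\rho(X)\le\rho(Y)$.

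For $p\in(0,1]$, the Average Value at Risk has two representations:

$$\mathrm{AVaR}_p(X)=\inf_{\eta}\Big\{\frac1p\,\mathbb E(\eta-X)_+-\eta\Big\}=-\frac1p\int_0^p q_X(t)\,dt .$$

Its mixtures over $p$ are the spectral measures of risk [1]. For $r,s\ge2$ and $c\ge1$, the two representations extend to two families of coherent measures:

$$\inf_\eta\big\{c\,\|(\eta-X)_+\|_{r-1}-\eta\big\}, \tag{2.1}$$

$$-\frac{s-1}{p^{s-1}}\int_0^p(p-t)^{s-2}q_X(t)\,dt. \tag{2.2}$$

The first consists of the higher moment measures [10, 13]. The members of the second are spectral.

## 3 Stochastic Dominance

Let $X,Y\in\mathcal L$ and $r,s\ge2$. *Direct dominance* $X\succeq_{(r)}Y$ means that

$$\mathbb E(\eta-X)_+^{r-1}\le \mathbb E(\eta-Y)_+^{r-1}\quad\text{for all }\eta\in\mathbb R. \tag{3.1}$$

*Inverse dominance* $X\succeq_{(-s)}Y$ means that $\mathbb EX\ge\mathbb EY$ and

$$\int_0^p(p-t)^{s-2}\big[q_X(t)-q_Y(t)\big]\,dt\ge0\quad\text{for all }p\in(0,1]. \tag{3.2}$$

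The condition on the means is sometimes omitted. Including it makes our constructions of chains stronger. The measures (2.1) are consistent with $\succeq_{(r)}$, and the measures (2.2) with $\succeq_{(-s)}$.

The relations $\succeq_{(2)}$ and $\succeq_{(-2)}$ coincide (see, e.g., [12]). In either hierarchy, dominance of one degree implies dominance of every higher degree, because the higher degree inequalities are fractional integrals of the lower degree ones.

**Lemma 3.1.** *Suppose that $X\succeq_{(r)}Y$ or $X\succeq_{(-s)}Y$. Then $\mathbb EX\ge\mathbb EY$ and $\underline X\ge\underline Y$. If $\underline X=\underline Y=a$, then $P\{X=a\}\le P\{Y=a\}$. In that case, for every $\alpha>0$, the estimate $P\{Y\le a+x\}=O(x^\alpha)$ as $x\downarrow0$ implies the same estimate for $X$.*

*Proof.* We may assume that $\underline Y=0$. In the direct case, (3.1) at $\eta=0$ gives $X\ge0$. By dominated convergence,

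$$\lim_{\eta\to\infty}\frac{\eta^{r-1}-\mathbb E(\eta-X)_+^{r-1}}{(r-1)\eta^{r-2}}=\mathbb EX,\qquad \lim_{\eta\downarrow0}\frac{\mathbb E(\eta-X)_+^{r-1}}{\eta^{r-1}}=P\{X=0\}.$$

These limits compare the means and the atoms. Taking $\eta=2x$ in (3.1) gives $P\{X\le x\}\le2^{r-1}P\{Y\le2x\}$.

In the inverse case, divide (3.2) by $p^{s-1}$ and let $p\downarrow0$ to get $X\ge0$. If $q_X$ vanishes on $(0,p)$, then (3.2) forces $q_Y$ to vanish there too. Finally, (3.2) at $2p$ gives $q_X(2p)\ge2^{1-s}q_Y(p)$ for $p<1/2$. The last assertion follows, since $P\{X\le x\}=O(x^\alpha)$ is equivalent to $q_X(p)\ge cp^{1/\alpha}$ for some $c>0$ and all small $p$. □

Although both forms compare worst cases in the same way, they can contradict each other.

**Example 3.2.** Let $Y$ be uniform on $[0,1]$, and let $\lambda=9/10$. Denote by $l_j$ the length of $I_j=(\lambda^{j+1},\lambda^j]$, $j\ge0$. To obtain $Z$, divide the mass of $I_j$ equally between its endpoints for even $j$, and move it to the midpoint for odd $j$. The functions

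$$D(\eta)=\mathbb E(\eta-Z)_+-\mathbb E(\eta-Y)_+,\qquad D^*(p)=\int_0^p(q_Z-q_Y)\,dt$$

have constant sign on each $I_j$, and $D$ vanishes outside $[0,1]$. Direct integration gives

$$\Big(\int_{I_j}D,\ \int_{I_j}D^*\Big)=\begin{cases}(l_j^3/12,\ -l_j^3/24)&\text{for even }j,\\ (-l_j^3/24,\ l_j^3/12)&\text{for odd }j.\end{cases}$$

For both functions, every negative contribution $-l_j^3/24$ has on its left the contribution $l_{j+1}^3/12$. The latter is larger in absolute value, because $2\lambda^3>1$. Hence the integrals of $D$ and $D^*$ from $0$ are nonnegative, that is,

$$Y\succeq_{(3)}Z\qquad\text{and}\qquad Z\succeq_{(-3)}Y .$$

## 4 The Implied Dominance Relation

Fix $r,s>2$. We write $X\succeq_*Y$ if there is a finite chain $Y=Z_0,Z_1,\dots,Z_N=X$ in $\mathcal L$ such that, for each $i$, either $Z_{i+1}\succeq_{(r)}Z_i$ or $Z_{i+1}\succeq_{(-s)}Z_i$. Thus $\succeq_*$ consists of the comparisons that a transitive decision maker must accept if she accepts both forms of dominance.

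When constructing chains we may lower the degrees. We therefore assume in the constructions that

$$\gamma=r-2\in(0,1],\qquad \delta=s-2\in(0,1].$$

The first lemma bounds the direct price of splitting a tie.

**Lemma 4.1.** *Let $H,\varepsilon>0$ satisfy $\theta:=(2\varepsilon/H)^\gamma\le1/2$, and put $\zeta=\theta\varepsilon$. If $c-a\ge H+3\zeta$, then the following relation holds between outcomes with three equally likely values:*

$$(a+2\zeta,\ c-\zeta-\varepsilon,\ c-\zeta+\varepsilon)\succeq_{(r)}(a,c,c).$$

*Proof.* Fix $\eta$. Put $\phi(x)=(\eta-x)_+^{1+\gamma}/(1+\gamma)$, $\psi(x)=-\phi'(x)=(\eta-x)_+^\gamma$, and $b=c-\zeta$. Since $\psi$ is nonincreasing and $a+2\zeta\le b-H$, passing from $(a,c,c)$ to $(a+2\zeta,b,b)$ lowers the sum of the values of $\phi$ by at least $2\zeta A$, where

$$A=\psi(b-H)-\psi(b).$$

Replacing $(b,b)$ by $(b-\varepsilon,b+\varepsilon)$ then raises this sum by at most $\varepsilon B$, where $B=\psi(b-\varepsilon)-\psi(b+\varepsilon)$.

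For any $y$, put $t=\eta-y$. The function

$$h\mapsto h^{-\gamma}[\psi(y-h)-\psi(y)]=(1+t/h)_+^\gamma-(t/h)_+^\gamma$$

is nondecreasing on $(0,\infty)$. This is clear for $t<0$, and follows from the concavity of $x^\gamma$ for $t\ge0$. Comparing $h=2\varepsilon$ with $h=H+\varepsilon$ at $y=b+\varepsilon$, we get

$$B\le\theta[\psi(b-H)-\psi(b+\varepsilon)]\le\theta(A+B).$$

Thus $\varepsilon B\le2\theta\varepsilon A=2\zeta A$. □

The second lemma bounds the inverse gain from restoring the tie. Put $\psi_p(t)=(p-t)_+^\delta$ for $p\in(0,1]$.

**Lemma 4.2.** *Let $B=(t_0,t_0+m]$ and $C=(t_0+m,t_0+2m]$, with $t_0\ge0$. Then $\int_B\psi_p-\int_C\psi_p\ge0$. If $p\ge t_0+2m$, this difference is at least $\delta m^2p^{\delta-1}$.*

*Proof.* The difference equals $\int_B[\psi_p(t)-\psi_p(t+m)]\,dt$. The function $\psi_p$ is nonincreasing, and $-\psi_p'\ge\delta p^{\delta-1}$ on $(0,p)$. □

We now apply both lemmas at infinitely many scales within each step. A triple of numbers will denote a step function on three consecutive intervals of equal length.

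**Proposition 4.3.** *Let $X,Y\in\mathcal L$ and $\mathbb EX\ge\mathbb EY$. Suppose that there are $a\in\mathbb R$ and $\beta,c_0,C_0>0$ such that, for all small $t>0$,*

$$q_Y(t)\le a+C_0t^\beta,\qquad q_X(t)\ge a+c_0t^\beta. \tag{4.1}$$

*Then $X\succeq_*Y$. If $X$ and $Y$ are bounded, the chain can be chosen bounded.*

*Proof.* We may take $a=0$. Raising $q_Y$ by a constant on $(1/2,1)$ is a second degree improvement, so we may also assume that $\mathbb EX=\mathbb EY=M$. By (4.1), $M>0$.

*Step 1: two staircases.* Let $m_j=4^{-j}$ and $b=(1+4^{-\beta})/2$. Divide each block $(m_j,4m_j]$ into three intervals of length $m_j$, and define on this block

$$h=m_j^\beta\,(b,1,1).$$

Since $4^{-\beta}<b<1$, the function $h$ is nondecreasing, and

$$\tfrac12\,4^{-\beta}t^\beta\le h(t)\le t^\beta .$$

Put $\sigma_0=2\cdot4^\beta C_0$ and $\sigma_1=c_0/2$. Choose a large $J\ge2$, and put $t_*=4m_J$.

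On $(0,t_*]$, define $Q_0=\sigma_0h$ and $Q_1=\sigma_1h$. On $(t_*,1)$, let $Q_0$ be constant and let $Q_1$ be $q_X$ plus a constant. Choose the constants so that both functions have mean $M$. By (4.1),

$$Q_0\ge q_Y,\qquad Q_1\le q_X\qquad\text{on }(0,t_*].$$

Hence the constant added to $q_X$ is nonnegative. The constant value of $Q_0$ tends to $M$ as $J\to\infty$. For large $J$, it follows that $Q_i\ge2\sigma_im_J^\beta$ on $(t_*,1)$, $i=0,1$. In particular, both functions are quantile functions.

The Lorenz curve $p\mapsto\int_0^pQ_0$ lies above that of $Y$ on $[0,t_*]$. It is affine on $[t_*,1]$, while that of $Y$ is convex, and they agree at $1$. Thus $Q_0\succeq_{(2)}Y$. The function $q_X-Q_1$ has mean zero and is first nonnegative and then nonpositive. Thus $X\succeq_{(2)}Q_1$.

It remains to join $Q_0$ to $Q_1$. For $\lambda\in[0,1]$, put

$$Q_\lambda=(1-\lambda)Q_0+\lambda Q_1,\qquad \sigma_\lambda=(1-\lambda)\sigma_0+\lambda\sigma_1 .$$

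Then $Q_\lambda=\sigma_\lambda h$ on $(0,t_*]$, and $Q_\lambda\ge2\sigma_\lambda m_J^\beta$ elsewhere.

*Step 2: three estimates.* On the blocks with $j\ge J$, define

$$e=m_j^\beta(0,-1,1),\qquad g=m_j^\beta(2,-1,-1),$$

and let both functions vanish on $(t_*,1)$. Put $\nu=\beta+\delta+1$. We claim that there are $c_1,C_1>0$ such that, for all $p\in(0,1]$,

$$-\int_0^1 e\,\psi_p\ge c_1p^\nu,\qquad \Big|\int_0^1 g\,\psi_p\Big|\le C_1p^\nu,\qquad \Big|\int_0^1(Q_1-Q_0)\psi_p\Big|\le C_1p^\nu. \tag{4.2}$$

The last two estimates hold because $g$ and $Q_1-Q_0$ are integrable and are $O(t^\beta)$ at zero. By Lemma 4.2, every block contributes a nonnegative amount to $-\int e\psi_p$. Take the least $j\ge J$ with $4m_j\le p$. Either $j=J$ or $m_j>p/16$, so $m_j\ge m_Jp$. This block contributes at least

$$\delta m_j^{\beta+2}p^{\delta-1}\ge\delta m_J^{\beta+2}p^\nu,$$

which proves (4.2).

*Step 3: the chain.* For a large integer $N$, put

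$$H=\frac{1-b}2,\qquad \varepsilon=\frac{2C_1}{Nc_1\min(\sigma_0,\sigma_1)},\qquad \zeta=\varepsilon\Big(\frac{2\varepsilon}H\Big)^\gamma .$$

For $\lambda=0,1/N,\dots,1-1/N$, define

$$Z_\lambda=Q_\lambda+\sigma_\lambda(\varepsilon e+\zeta g).$$

If $N$ is large, all these functions are nondecreasing, and they have mean $M$. Apply Lemma 4.1 on block $j$, after scaling by $\sigma_\lambda m_j^\beta$, and sum over the blocks. This gives $Z_\lambda\succeq_{(r)}Q_\lambda$.

For large $N$ we also have $C_1\zeta\le c_1\varepsilon/2$. Therefore (4.2) yields

$$\int_0^1(Q_{\lambda+1/N}-Z_\lambda)\psi_p\ \ge\ p^\nu\Big(\sigma_\lambda c_1\varepsilon-\sigma_\lambda C_1\zeta-\frac{C_1}N\Big)\ \ge\ 0 .$$

Thus $Q_{\lambda+1/N}\succeq_{(-s)}Z_\lambda$, and $2N$ steps join $Q_0$ to $Q_1$. All terms are bounded if $X$ and $Y$ are. □

We say that $X$ has *lower exponent* $\alpha_X>0$ if $x^{-\alpha_X}P\{X\le\underline X+x\}$ stays between two positive constants as $x\downarrow0$. For finitely supported outcomes, the *leximin order* $X\succeq_{\rm lex}Y$ means that either $q_X=q_Y$, or $q_X>q_Y$ on the first interval on which these step functions differ.

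**Theorem 4.4.** *Let $r,s>2$ and $X,Y\in\mathcal L$.*

(i) *If $X\succeq_*Y$, then $\mathbb EX\ge\mathbb EY$ and $\underline X\ge\underline Y$. If $\mathbb EX\ge\mathbb EY$ and $\underline X>\underline Y$, then $X\succeq_*Y$.*

(ii) *If $\underline X=\underline Y$ and both outcomes have lower exponents, then*

$$X\succeq_*Y\iff\mathbb EX\ge\mathbb EY\ \text{ and }\ \alpha_X\ge\alpha_Y .$$

(iii) *If both outcomes are finitely supported, then*

$$X\succeq_*Y\iff\mathbb EX\ge\mathbb EY\ \text{ and }\ X\succeq_{\rm lex}Y .$$

*In case (iii) the chain can be chosen finitely supported. If $X$ and $Y$ are defined on $n$ equally likely scenarios, it can be chosen on $3n$ equally likely scenarios.*

*Proof.* Necessity in (i) and (ii) follows from Lemma 3.1. In (ii), all terms of a chain necessarily have the same worst case. Sufficiency follows from Proposition 4.3. For (i), take $a\in(\underline Y,\underline X)$ and $\beta=1$. For (ii), take $a=\underline Y$ and $\beta=1/\alpha_Y$.

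For necessity in (iii), consider a chain from $Y$ to $X$, where $q_X\ne q_Y$. Let $p_0<1$ be maximal such that all quantile functions in the chain agree on $(0,p_0]$. Remove this common part and rescale $(p_0,1)$ to the unit interval. Each step remains an improvement of the same type.

By Lemma 3.1, the worst cases along the new chain are nondecreasing. Suppose that they are all equal. The probabilities of this value are then nonincreasing, and the last is positive because $X$ is finitely supported. All the quantile functions would therefore agree beyond $p_0$, a contradiction. Hence $q_X>q_Y$ immediately to the right of $p_0$.

For sufficiency in (iii), assume $q_X\neq q_Y$ and write both as step functions on a common finite partition. Let $(p_0,p_0+3m]$ be the first interval on which they differ. Denote their values there by $q_Y=a$ and $q_X=a+4H$, with $H>0$. If this is the last interval, then $X\succeq_{(2)}Y$. Otherwise, raise $q_Y$ on the last interval to make the means equal.

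Let $Q_0$ and $Q_1$ equal $q_Y$ on $(0,p_0]$ and $(a,a+2H,a+2H)$ on $(p_0,p_0+3m]$. On the remainder, let $Q_0$ be constant and let $Q_1$ be $q_X$ plus a constant, preserving the mean. Both are at least $a+4H$ there. As before, $Q_0\succeq_{(2)}Y$.

Put $e=(0,-1,1)$ and $g=(2,-1,-1)$ on $(p_0,p_0+3m]$, and zero elsewhere. Define

$$\varepsilon=\frac{1+\|Q_1-Q_0\|_1}{N\delta m^2},\qquad \zeta=\varepsilon\Big(\frac{2\varepsilon}H\Big)^\gamma,\qquad R_k=Q_0+\frac kN(Q_1-Q_0)+k\zeta g .$$

Since $N\zeta\to0$, for large $N$ Lemma 4.1 gives

$$R_k+\zeta g+\varepsilon e\succeq_{(r)}R_k,\qquad k=0,\dots,N-1,$$

and all these functions are nondecreasing. The difference between $R_{k+1}$ and the left hand side is $(Q_1-Q_0)/N-\varepsilon e$. It has mean zero, and its integral against $\psi_p$ is nonnegative. Indeed, the first term contributes only when $p>p_0+3m$, and in that case Lemma 4.2 gives $-\varepsilon\int e\psi_p\ge\varepsilon\delta m^2$. The next step is therefore an inverse improvement.

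Finally, $q_X-R_N$ has mean zero and is first nonnegative and then nonpositive, so $X\succeq_{(2)}R_N$. Only one interval of the partition has been subdivided, into three equal parts. This proves the assertions about the support. □

The theorem leaves open the case of equal worst cases with other kinds of lower tails, and it does not treat outcomes unbounded from below.

**Corollary 4.5.** *Let $r,s>2$.*

(i) *A transitive relation on $\mathcal L$ containing $\succeq_{(r)}$ and $\succeq_{(-s)}$ is indifferent between any two outcomes with the same mean, worst case and lower exponent.*

(ii) *There are bounded $W,Z$ with different distributions such that $Z\succeq_{(r)}W$ and $W\succeq_{(-s)}Z$.*

(iii) *On nine equally likely scenarios, no real function is consistent with both relations and decreases strictly under every second degree improvement that changes the distribution.*

*Proof.* Part (i) follows from Theorem 4.4(ii).

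For (ii), use the construction of Proposition 4.3 with $X=Y$ uniform on $[0,1]$ and $\beta=c_0=C_0=1$. Put $W=Q_{1/N}$ and $Z=Z_0$. Since $\sigma_1<\sigma_0$, we have $Q_0\succeq_{(2)}W$. Hence $Z\succeq_{(r)}W\succeq_{(-s)}Z$. The function $W$ has a tie in each block, while $Z$ does not.

For (iii), consider the equally likely triples

$$X_t=(t,2,4-t),\qquad X_t'=(t,3-t/2,3-t/2),\qquad 0<t<1,$$

with each value repeated three times. Such a function $\rho$ would satisfy $\rho(X_t')<\rho(X_t)$. By Theorem 4.4(iii), it would also satisfy $\rho(X_u)\le\rho(X_t')$ for $u>t$. This gives uncountably many disjoint nonempty open intervals, which is impossible. □

## 5 The Implied Measure of Risk

For $C\subset\mathcal L_\infty$ and a bounded benchmark $Y$, consider the problem

$$\max\{f(X):\ X\succeq Y,\ X\in C\}. \tag{5.1}$$

If $\rho$ is consistent with $\succeq$ and $\kappa\ge0$, then

$$\Psi(\kappa,\rho)=\sup_{X\in C}\big\{f(X)-\kappa[\rho(X)-\rho(Y)]\big\} \tag{5.2}$$

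bounds its value from above. At degree two, every spectral measure gives such a bound for both forms of the constraint. These are the implied measures of [5]. We now find all the measures that have this consistency at higher degrees.

**Theorem 5.1.** *Let $r,s>2$. A translation equivariant functional $\rho:\mathcal L_\infty\to\mathbb R$ is consistent with both $\succeq_{(r)}$ and $\succeq_{(-s)}$ if and only if*

$$\rho(X)=-\mathbb EX+\varphi(\mathbb EX-\underline X), \tag{5.3}$$

*where $\varphi:[0,\infty)\to\mathbb R$ is nondecreasing and Lipschitz with constant one. Such a functional is coherent if and only if, for some $\lambda\in[0,1]$,*

$$\rho(X)=-(1-\lambda)\,\mathbb EX-\lambda\underline X . \tag{5.4}$$

*Proof.* Suppose that $\rho$ is consistent with both relations, and that $\mathbb EX\ge\mathbb EY$ and $\underline X\ge\underline Y$. For every $\varepsilon>0$, Proposition 4.3 gives a bounded chain from $Y$ to $X+\varepsilon$. Hence $\rho(X)-\varepsilon\le\r(Y)$, and so $\rho(X)\le\rho(Y)$.

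Thus $\rho$ is a nonincreasing function of the pair $(\mathbb EX,\underline X)$. Translation equivariance gives (5.3). Monotonicity in the two arguments says that $\varphi(t)$ is nondecreasing and $\varphi(t)-t$ is nonincreasing. The converse follows from Lemma 3.1.

Positive homogeneity forces $\varphi(t)=\lambda t$, and the functionals (5.4) are coherent. □

A finite coherent measure on $\mathcal L_p$, $1\le p<\infty$, is continuous [14]. If its restriction to bounded outcomes is consistent with both relations, it must therefore be $-\mathbb EX$. Indeed, applying (5.4) to $-\mathbb 1_A$ with $P(A)\downarrow0$ gives $\lambda=0$.

The threshold two is exact. If $s=2$, the measures (2.1) are consistent with both relations. If $r=2$, the measures (2.2) are.

**Corollary 5.2.** *For $r,s>2$, every $\kappa\ge0$, and every translation equivariant $\rho$ consistent with both relations,*

$$\Psi(\kappa,\rho)\ge\sup\{f(X):\ X\in C,\ \mathbb EX\ge\mathbb EY,\ \underline X\ge\underline Y\}.$$

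*Proof.* By Theorem 5.1, $\rho(X)\le\rho(Y)$ on the set on the right. □

Common multipliers can therefore leave a large duality gap, even in a strictly feasible linear problem. On three equally likely scenarios, let $C=\{(0,1-t,1+t):0\le t\le1\}$, let the objective be $t$, and take $Y=(0,1,1)-\varepsilon$. At $\varepsilon=0$, only $t=0$ is feasible in either form. By compactness, both optimal values tend to zero as $\varepsilon\downarrow0$. The bound (5.2) remains at least one for every common multiplier.

## 6 General Classes of Utility Functions

One may ask whether other refinements of second degree dominance avoid the collapse. For closed preferences, we show that no two smooth classes do.

Let $\mathcal U$ and $\mathcal W$ be convex cones of continuous functions on $[0,1]$. For outcomes with values in $[0,1]$, write $X\succeq_{\mathcal U}Y$ if $\mathbb Eu(X)\ge\mathbb Eu(Y)$ for all $u\in\mathcal U$. Write $X\succeq^{\mathcal W}Y$ if $U_w(X)\ge U_w(Y)$ for all $w\in\mathcal W$, where

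$$U_w(X)=\int_0^1q_X\,dw=\int_0^1\big[w(1)-w(P\{X\le x\})\big]\,dx. \tag{6.1}$$

The last integral serves as the definition if $w$ has unbounded variation.

A finite set $G\subset[0,1]$ is an *$\ell$-net* if it meets every subinterval of length $\ell$. We put $\operatorname{osc}_Gu=\max_Gu-\min_Gu$.

**Definition 6.1.** A cone $\mathcal U$ is *smooth* if its elements are differentiable on $(0,1)$ and the following condition holds. For every $\tau\in(0,1/4)$, there are $\ell>0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that

$$|u'(x)-u'(y)|\le\omega(|x-y|)\operatorname{osc}_Gu \tag{6.2}$$

for all $u\in\mathcal U$, all $x,y\in[\tau,1-\tau]$, and all $\ell$-nets $G$.

**Lemma 6.2.** *For every integer $k\ge3$ and either sign, the cone $\{u\in\mathcal C^k[0,1]:\pm u^{(k)}\ge0\}$ is smooth. So is every finite dimensional subspace of $\mathcal C^1[0,1]$, and every subcone of a smooth cone.*

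*Proof.* For the first assertion, take $\ell=\tau/(2k)$. In each of $[0,\tau]$, $[\tau,1-\tau]$ and $[1-\tau,1]$, an $\ell$-net has $k$ points at mutual distances at least $\ell$. Apply the mean value theorem for divided differences. For each $1\le j<k$, each of these intervals contains a point where $|u^{(j)}|\le K\operatorname{osc}_Gu$, with $K$ depending only on $k$ and $\tau$. Since $u^{(k-1)}$ is monotone, its bound holds throughout $[\tau,1-\tau]$. Successive integration bounds $u''$ there by a multiple of $\operatorname{osc}_Gu$.

On a finite dimensional subspace, $\|u'\|_\infty\le K\operatorname{osc}_{[0,1]}u$ for some $K$, and derivatives bounded by one are equicontinuous. Moreover,

$$\operatorname{osc}_{[0,1]}u\le\operatorname{osc}_Gu+2\ell\|u'\|_\infty .$$

It suffices to take $\ell<1/(4K)$. The assertion about subcones is immediate. □

The lemma covers Ekern's risk orders [7] of every degree $k\ge3$ and their dual counterparts [6], with either sign. It also covers three times continuously differentiable utilities with decreasing absolute risk aversion.

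**Theorem 6.3.** *Let $\mathcal U$ and $\mathcal W$ be smooth convex cones. Let $\succsim$ be a transitive relation on the probability distributions on $[0,1]$ that is closed under weak convergence and contains $\succeq_{\mathcal U}$ and $\succeq^{\mathcal W}$. Then $X\succsim Y$ whenever $\mathbb EX=\mathbb EY$. In particular, every weakly continuous functional consistent with both relations is a function of the mean.*

*Proof.* *Step 1: corrections.* Let $\Lambda$ be a linear functional satisfying $\Lambda(u)\ge-\theta\operatorname{osc}_Gu$ on a convex cone of functions, where $G$ is finite. Then there is a signed measure $\nu$ on $G$ such that

$$\nu(G)=0,\qquad \|\nu\|\le2\theta,\qquad \Lambda(u)+\int u\,d\nu\ge0\quad\text{on the cone}. \tag{6.3}$$

Indeed, the measures satisfying the first two conditions form a compact convex set, on which $\max_\nu\int u\,d\nu=\theta\operatorname{osc}_Gu$. The minimax theorem [17] gives (6.3).

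*Step 2: one transfer.* Fix $\tau$, and choose $\ell$ and $\omega$ that serve both cones. Let $n>8/\ell$. Denote by $\Gamma$ the set of vectors $0<x_1<\dots<x_n<1$ that divide $[0,1]$ into gaps shorter than $\ell/8$. We identify them with distributions having $n$ equally likely values.

Suppose that $x,x'\in\Gamma$ differ only in that $x_i'=x_i-t$ and $x_{i+1}'=x_{i+1}+t$, where $t$ has either sign. Suppose also that these four values and $i/n$ lie in $(\tau,1-\tau)$. We prove that $x'\succsim x$.

Split off two light atoms of mass $\varepsilon$ from $x_i$ and $x_{i+1}$, and place them at $x_i+\varepsilon$ and $x_{i+1}-\varepsilon$. The two remaining heavy atoms have mass $m=1/n-\varepsilon$. Call all other atoms *passive*. Call a gap passive unless it is one of the three gaps between these four atoms. Put $d=t/N$, where $N$ is so large that $|d|\le n\varepsilon^2/2$, and put $\theta=|d|\,\omega(2\varepsilon)$. Repeat the following two moves $N$ times.

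(a) Move the left and right heavy atoms by $-d$ and $d$. Move the left and right light atoms by $dm/\varepsilon$ and $-dm/\varepsilon$. By the mean value theorem, $\mathbb Eu$ changes by a sum of two terms of the form $\pm md[u'(\xi)-u'(\xi')]$, with $|\xi-\xi'|\le2\varepsilon$. By (6.2), the change is at least $-\theta\operatorname{osc}_Gu$, where $G$ is the set of passive atoms. Add the correction (6.3) to their masses. The combined move is an improvement for $\succeq_{\mathcal U}$.

(b) Move the left and right light atoms by $-d/(n\varepsilon)$ and $d/(n\varepsilon)$. If $p$ is the value of the distribution function between them, $U_w$ changes by

$$\frac d{n\varepsilon}\big[w(p+\varepsilon)-2w(p)+w(p-\varepsilon)\big]\ge-\theta\operatorname{osc}_{G'}w .$$

Here $G'$ is the set of values of the distribution function on the passive gaps, including $0$ and $1$. Subtract the correction (6.3) from the lengths of those gaps. Their total length is unchanged, and by (6.1) this adds $\int w\,d\nu$ to $U_w$. The combined move is an improvement for $\succeq^{\mathcal W}$.

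After each round, the light atoms are again at distance $\varepsilon$ from their heavy neighbors. Apart from corrections, the two pairs have moved by $-d$ and $d$.

The corrections of each type have total variation at most $2|t|\,\omega(2\varepsilon)$ over all rounds, independently of $N$. Also, $\Gamma$ is convex and open. For small $\varepsilon$, induction over the moves therefore shows that all masses and gaps stay positive, that $G$ and $G'$ remain $\ell$-nets, and that (6.2) is applied only in $[\tau,1-\tau]$. As $\varepsilon\downarrow0$, the first and last distributions in the chain converge to $x$ and $x'$. Transitivity and closedness give $x'\succsim x$.

*Step 3: approximation.* Let $\mathbb EX=\mathbb EY$, and fix $\alpha\in(0,1/4)$. Mix the distribution of $X$ with masses $2\alpha$ at each of $0$ and $1$. Let $\tilde q_X$ be the resulting quantile function, extended by $0$ to the left and by $1$ to the right. Put

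$$\hat q_X(p)=\frac{1-\alpha}{2\alpha}\int_{p-\alpha}^{p+\alpha}\tilde q_X(t)\,dt+\alpha p,\qquad 0\le p\le1,$$

and define $\hat q_Y$ in the same way. These functions increase strictly from $0$ to $1$, have Lipschitz constant at most $1/\alpha$, and have equal integrals. They agree outside $(\alpha,1-\alpha)$ and lie between $\alpha p$ and $1-\alpha(1-p)$.

Let $x_i$ and $y_i$ be their averages over $((i-1)/n,i/n]$, and take $\tau=\alpha^2/3$. For large $n$, the vectors $x$ and $y$ belong to $\Gamma$ and have equal sums. They differ only within a range of consecutive indices for which both the values and the ranks lie in $(\tau,1-\tau)$. Hence $x-y$ is a sum of transfers between consecutive indices in this range.

Divide the segment from $y$ to $x$ into short pieces, and perform these transfers successively on each piece. The conditions of Step 2 are open and convex, so they hold for every transfer. Thus $x\succsim y$. As $n\to\infty$ and then $\alpha\downarrow0$, these distributions converge weakly to those of $X$ and $Y$. Closedness gives $X\succsim Y$. □

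The cone of all concave nondecreasing functions is not smooth. It contains $-(\eta-x)_+$ and $\min(t,p)$, whose kinks produce the two representations of the Average Value at Risk. By Theorem 6.3, whenever a weakly continuous measure of risk other than a function of the mean respects both a direct and an inverse relation, at least one of the two cones must fail to be smooth.

## References

[1] C. Acerbi, Spectral measures of risk: a coherent representation of subjective risk aversion, *Journal of Banking and Finance* 26 (2002) 1505–1518.

[2] P. Artzner, F. Delbaen, J.-M. Eber and D. Heath, Coherent measures of risk, *Mathematical Finance* 9 (1999) 203–228.

[3] F. Bellini and C. Caperdoni, Coherent distortion risk measures and higher-order stochastic dominances, *North American Actuarial Journal* 11 (2007) 35–42.

[4] A. Chateauneuf, T. Gajdos and P.-H. Wilthien, The principle of strong diminishing transfer, *Journal of Economic Theory* 103 (2002) 311–333.

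[5] D. Dentcheva and A. Ruszczyński, Duality between coherent risk measures and stochastic dominance constraints in risk-averse optimization, *Pacific Journal of Optimization* 4 (2008) 433–446.

[6] L.R. Eeckhoudt, R.J.A. Laeven and H. Schlesinger, Risk apportionment: the dual story, *Journal of Economic Theory* 185 (2020) 104971.

[7] S. Ekern, Increasing Nth degree risk, *Economics Letters* 6 (1980) 329–333.

[8] P.C. Fishburn, Continua of stochastic dominance relations for bounded probability distributions, *Journal of Mathematical Economics* 3 (1976) 295–311.

[9] W. Hürlimann, Distortion risk measures and economic capital, *North American Actuarial Journal* 8 (2004) 86–95.

[10] P.A. Krokhmal, Higher moment coherent risk measures, *Quantitative Finance* 7 (2007) 373–387.

[11] P. Muliere and M. Scarsini, A note on stochastic dominance and inequality measures, *Journal of Economic Theory* 49 (1989) 314–323.

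[12] W. Ogryczak and A. Ruszczyński, Dual stochastic dominance and related mean-risk models, *SIAM Journal on Optimization* 13 (2002) 60–78.

[13] A. Pichler, Higher order measures of risk and stochastic dominance, arXiv:2402.15387, 2024.

[14] A. Ruszczyński and A. Shapiro, Optimization of convex risk functions, *Mathematics of Operations Research* 31 (2006) 433–452.

[15] U. Segal and A. Spivak, First order versus second order risk aversion, *Journal of Economic Theory* 51 (1990) 111–125.

[16] A.F. Shorrocks and J.E. Foster, Transfer sensitive inequality measures, *Review of Economic Studies* 54 (1987) 485–497.

[17] M. Sion, On general minimax theorems, *Pacific Journal of Mathematics* 8 (1958) 171–176.

[18] R. Wang and Q. Wu, Prudence and higher-order risk attitudes in the rank-dependent utility model, arXiv:2412.15350, 2024.

[19] S.S. Wang and V.R. Young, Ordering risks: expected utility theory versus Yaari's dual theory of risk, *Insurance: Mathematics and Economics* 22 (1998) 145–161.

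[20] M.E. Yaari, The dual theory of choice under risk, *Econometrica* 55 (1987) 95–115.

[21] C. Zoli, Intersecting generalized Lorenz curves and the Gini index, *Social Choice and Welfare* 16 (1999) 183–196.
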